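# Information Creation via Graph Matching and the Uniqueness of Optimal Alignments

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two random graphs are sufficiently correlated, graph matching restores the mutual information lost by shuffling their vertex labels. We ask how much information matching produces when the correlation is too weak for the true labels to be found. For correlated Erdős–Rényi graphs of fixed edge density, we prove that matching raises the mutual information of the shuffled pair by $\log n!-o(1)$, uniformly over all correlations. The deficit from $\log n!$ is exactly the expected logarithm of the number of optimal alignments. Our main theorem is that this number is one with high probability at every correlation, even for independent graphs. Along the way, we determine the optimal value for weakly correlated graphs up to an error smaller than the standard deviation of the score of a single alignment.

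## 1 Introduction

Joint inference across networks usually needs a correspondence between their vertex sets. When none is available, it is common to estimate one by graph matching and then treat the graphs as aligned. Lyzinski [1] gave an information theoretic justification for this practice. If the edge correlation of $G_1$ and $G_2$ satisfies $\rho\gg\sqrt{\log n/n}$, then shuffling $G_2$ and matching it back to $G_1$ loses only $o(1)$ of the mutual information. For smaller $\rho$, he suggested that matching still recovers much of what was lost.

How much information does the matching itself put into the pair? The matched copy of $G_2$ is built by looking at $G_1$, so it depends on $G_1$ even when the original graphs are independent. We show that the answer is governed by the number of permutations tied for the optimum. The objective takes only $O(n^2)$ values on $n!$ permutations, and the definition of the matched graph in [1] accordingly breaks ties at random. The question thus becomes: *does the graph matching problem have a unique solution when that solution is not the true alignment?*

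Exact recovery theorems [1, 2, 3] give uniqueness at high correlation, by showing that the true alignment beats every competitor. Below their thresholds there is no distinguished candidate, and we know of no earlier uniqueness result. For independent graphs, the closest work [5] determines the centered optimal value up to a factor $1+o(1)$.

We prove that the optimum is unique with high probability at every correlation (Theorem 4). It follows that matching always adds $\log n!-o(1)$ nats to the shuffled pair (Theorem 6). At low correlation, neither the resulting information nor the resulting edge correlation (Theorem 7) depends on $\rho$, to the precision of these theorems.

**Note:** The density $p\in(0,1)$ is fixed, $n$ is large, $N=\binom n2$, and logarithms are natural. Positive constants $c,C$ may depend on $p$ and may change between occurrences. All estimates are uniform in $\rho$ over the stated range.

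## 2 Background and Definitions

### 2.1 Correlated and shuffled Erdős–Rényi graphs

We work in the one-block case of the model of [1]. Let $A,B$ be the adjacency arrays of $G_1,G_2$, indexed by the pairs $e\in\binom{[n]}2$. Put $\bar A_e=(A_e-p)/\sqrt{p(1-p)}$, and define $\bar B_e$ likewise.

**Definition 1.** We write $(G_1,G_2)\sim\rho\text{-ER}(n,p)$ if the pairs $(A_e,B_e)$ are independent, with Bernoulli$(p)$ marginals and correlation $\rho\in[0,1]$. This law is denoted $\mathbb P_\rho$. If $\boldsymbol\sigma$ is an independent uniform element of the symmetric group $\Pi(n)$, the law of the shuffled pair $(G_1,\boldsymbol\sigma(G_2))$ is denoted $\bar{\mathbb P}_\rho$.

For $\tau\in\Pi(n)$, let $B^\tau_e=B_{\tau e}$. Let $S(\tau)$ be the set of vertices moved by $\tau$, and let $s(\tau)=|S(\tau)|$.

### 2.2 Graph matching and the matched graph

The graph matching problem is to minimize the number of disagreements $D_\tau=\sum_e(A_e-B_{\tau e})^2$. Define
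$$X_\tau=\sum_e\bar A_e\bar B_{\tau e},\qquad \Delta_\tau=X_\tau-X_{\rm id}.$$
Since $D_\tau-D_{\rm id}=-2p(1-p)\Delta_\tau$, it is equivalent to maximize $X_\tau$.

**Definition 2.** Let $R$ be the number of optimal permutations. The *matched graph* $\widehat G_2$ has adjacency array $B^\phi$, where $\phi$ is a uniformly chosen optimal permutation. The law of $(G_1,\widehat G_2)$ is denoted $\nu_\rho$.

This is the graph $G_{G_2\to G_1}$ of [1]. Shuffling $G_2$ beforehand does not change $\nu_\rho$. A pair is *matchable* if the identity is its only optimal permutation, so $(G_1,\widehat G_2)$ is matchable exactly when $R=1$.

### 2.3 The critical correlation

We have $I(G_1;G_2)=NJ(\rho)$, where $J$ is increasing, $J(0)=0$ and $J'(\rho)=\rho+O(\rho^2)$ near zero. Define $r$ and $r_\pm$ by
$$NJ(r)=\log n!,\qquad r_\pm=r\pm\frac{\log n}{n}.$$
Stirling's formula gives
$$n\rho^2=4\log n-4+o(1)\ \text{ for }\rho\in[r_-,r_+],\qquad NJ(r_\pm)=\log n!\pm(1+o(1))\sqrt n\log^{3/2}n.\tag{1}$$

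## 3 Information creation and graph matching

The link between information and ties is the following identity, proved in Section A.1.

**Proposition 3.** *Let $(G_1,G_2)\sim\rho\text{-ER}(n,p)$. Then*
$$I(G_1;\widehat G_2)=I(G_1;\boldsymbol\sigma(G_2))+\log n!-\mathbb E\log R,$$
*and $I(G_1;\widehat G_2)\ge I(G_1;G_2)$.*

### 3.1 Uniqueness at every correlation

Our main result is proved in Section A.4.

**Theorem 4.** *There is an absolute constant $c_*>0$ such that, for each $p\in(0,1)$, all $n\ge n_0(p)$ and all $\rho\in[0,1]$,*
$$\mathbb E_\rho\log R\le e^{-c_*\sqrt{\log n}}.$$
*In particular, with probability at least $1-2e^{-c_*\sqrt{\log n}}$ the graph matching problem has exactly one solution.*

A heuristic explains the slow rate. Reassigning one vertex changes the objective on a scale of about $\sqrt n$, in unit steps. A vertex with a competitive alternative should therefore be exactly tied with probability about $n^{-1/2}$. At the optimum one expects $n^{1/2+o(1)}$ such vertices, so the powers of $n$ cancel. The proof decides this borderline case using the constant term $-4$ in (1) and a numerical Gaussian inequality (Lemma 10).

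**Remark 5.** Several ingredients have precedents. Ruling out ties by perturbing one coordinate is the idea of the isolation lemma [7] and of winner gap bounds [8]. Those results need finely distributed weights, whereas ours are single bits. The counting of augmenting cycles, and the special role of low-scoring true pairs, come from work on planted matchings [9, 10, 11]. The truncated second moment over edge orbits follows Wu, Xu and Yu [4]. Transferring exponentially likely properties from a planted model is a method of Achlioptas and Coja-Oghlan [12].

### 3.2 The information in the matched pair

The next theorem is proved in Section A.5.

**Theorem 6.** *Let $(G_1,G_2)\sim\rho\text{-ER}(n,p)$.*

*i. For all $\rho$, we have $I(G_1;\widehat G_2)-I(G_1;\boldsymbol\sigma(G_2))=\log n!-o(1)$.*

*ii. If $\rho\le r_-$, then $I(G_1;\widehat G_2)=\log n!+o(1)$.*

*iii. For all $\rho$, we have $I(G_1;\widehat G_2)=\max\{I(G_1;G_2),\log n!\}+O(\sqrt n\log^{3/2}n)$.*

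The suggestion in [1, Section 3.2] is thus correct numerically, since matching returns at least as much information as shuffling removed. For $\rho\le r_-$, however, it returns the same amount, up to $o(1)$, as it would for independent graphs.

### 3.3 The correlation in the matched pair

The experiments of [1, Section 4] indicate that matching weakly correlated graphs lifts their edge correlation to the threshold level. Fishkind et al. [6] conjectured such a plateau under the name *phantom alignment strength*. The following theorem, proved in Section A.3, locates it.

**Theorem 7.** *If $\rho\le r_-$, then with probability $1-O(n^{-3/4})$,*
$$\Big|\max_\tau X_\tau-Nr\Big|\le n\,e^{-c_*\sqrt{\log n}}.$$

**Remark 8.** Here $Nr\sim n^{3/2}\sqrt{\log n}$, while each single $X_\tau$ has standard deviation of order $n$. For example, the edit distance $\min_\tau D_\tau$ between two independent $\mathrm{ER}(n,1/2)$ graphs is
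$$N/2-\sqrt{N\log(n!)/2}+o(n)$$
with high probability. Du, Gong and Huang [5] found the leading order of the centered maximum overlap of independent graphs for $\sqrt{\log n/n}\ll p\ll1$. The additional precision is needed in our proof of Theorem 4.

## 4 Discussion and future work

An optimal alignment can be unique, and can carry $\log n!$ nats of information, when the two graphs are unrelated. Neither uniqueness nor a large mutual information after matching is therefore evidence that a true correspondence was found. The appropriate baselines are $\log n!$ for the information and $r$ for the edge correlation.

Our results concern exact optimizers, fixed $p$ and a single block. They are asymptotic, and the proof gives a small $c_*$. The heuristic in Section 3.1 suggests that the tie probability at $\rho=0$ is $e^{-\Theta(\sqrt{\log n})}$, and that ties become typical when $p$ decays polynomially. We have proved neither statement. In a blockmodel, the analogue of (1) depends on the block parameters, and it would be interesting to know whether uniqueness can fail there.

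## A Proofs and supporting results

We first collect some standard facts.

*Concentration.* Suppose $f$ is a function of $k$ independent variables, each of which can change it by at most $a$. The bounded differences inequality [14] states that
$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2a^2k/8},\qquad \mathbb P(|f-\mathbb Ef|\ge x)\le2e^{-2x^2/(a^2k)}.\tag{2}$$
If $f$ is a sum of $k$ independent, uniformly bounded variables and $|\lambda|\le1$, then
$$\log\mathbb Ee^{\lambda f}=\lambda\mathbb Ef+\tfrac12\lambda^2\operatorname{Var}f+O(k|\lambda|^3).\tag{3}$$
Under $\mathbb P_\rho$, given $B$, the $\bar A_e$ are independent with means $\rho\bar B_e$ and variances $1+O(\rho)$.

*Counting.* At most $n^j$ permutations have $s(\tau)\le j$. If $s(\tau)=j$, then $N_j=j(n-(j+1)/2)$ pairs meet $S(\tau)$, and $\tau$ fixes at most $j/2$ of them.

*Likelihoods.* Put $L_\tau=\prod_e(1+\rho\bar A_e\bar B_{\tau e})$ and $\bar L=\frac1{n!}\sum_\tau L_\tau$. The densities of $\mathbb P_\rho$ and $\bar{\mathbb P}_\rho$ with respect to $\mathbb P_0$ are $L_{\rm id}$ and $\bar L$. For $\rho<1$,
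$$\log(1+\rho\bar A_e\bar B_e)=\alpha_\rho+\alpha'_\rho(\bar A_e+\bar B_e)+b_\rho\bar A_e\bar B_e,\tag{4}$$
where $b_\rho=p(1-p)\log\big(1+\frac{\rho}{p(1-p)(1-\rho)^2}\big)$ is increasing. Near zero, $b_\rho=\rho+O(\rho^2)$ and $\alpha'_\rho=O(\rho^2)$. By (4), $L_\tau/L_{\rm id}=e^{b_\rho\Delta_\tau}$.

*Couplings.* Let $\rho<\rho'$.

- **(C1)** Setting $B_e:=A_e$ independently with probability $(\rho'-\rho)/(1-\rho)$ turns $\mathbb P_\rho$ into $\mathbb P_{\rho'}$. It increases no $\Delta_\tau$, because each change lowers $D_{\rm id}$ by one and lowers any $D_\tau$ by at most one.
- **(C2)** Resampling each $B_e$ from Bernoulli$(p)$, independently with probability $1-\rho/\rho'$, turns $\mathbb P_{\rho'}$ into $\mathbb P_\rho$. It preserves $\mathbb P_0$ and commutes with shuffling.

### A.1 Proof of Proposition 3

Summing over the permutation chosen in Definition 2 gives
$$\frac{d\nu_\rho}{d\mathbb P_0}=\frac{\mathbf 1\{{\rm id}\text{ is optimal}\}}{R}\sum_\tau L_\tau.\tag{5}$$
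The graph $\widehat G_2$ is isomorphic to $G_2$, and its law is invariant under relabeling. Hence it is $\mathrm{ER}(n,p)$, and $I(G_1;\widehat G_2)=\mathbb E_{\nu_\rho}\log(n!\bar L/R)$. Both $\bar L$ and $R$ are unchanged by relabeling $B$. Since $\mathbb E_\rho\log\bar L=I(G_1;\boldsymbol\sigma(G_2))$, the identity follows.

The posterior law of the shuffle is proportional to the likelihoods. So $H(\rho):=H(\boldsymbol\sigma\mid G_1,\boldsymbol\sigma(G_2))$ equals $\mathbb E_\rho\log(\sum_\tau L_\tau/L_{\rm id})$. As in [3], this gives
$$H(\rho)=\log n!+I(G_1;\boldsymbol\sigma(G_2))-I(G_1;G_2).\tag{6}$$
Therefore $I(G_1;\widehat G_2)-I(G_1;G_2)=H(\rho)-\mathbb E\log R$. The posterior has at least $R$ modes, so its entropy is at least $\log R$. ∎

### A.2 Separation of the latent alignment

Let $\mathcal S_k$ be the event that
$$\sum_{\tau:\,s(\tau)=j}e^{0.9r\Delta_\tau}\le e^{-j/1000}\qquad\text{for all }k\le j\le2n/3.$$

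**Lemma 9.** *There is an absolute constant $c_0>0$ such that, with $m=\lceil\sqrt n\,e^{-c_0\sqrt{\log n}}\rceil$,*
$$\mathbb P_\rho(\mathcal S_k^c)\le e^{-ck}\qquad\text{for all }\rho\ge r_-\text{ and }m\le k\le\sqrt n.$$

We will take $c_*=c_0/2$. For $r_-\le\rho<1$ we have $b_\rho\ge0.9r$, so
$$\sum_{m\le s(\tau)\le2n/3}L_\tau\le L_{\rm id}\quad\text{on }\mathcal S_m.\tag{7}$$
The proof of Lemma 9 uses the sets
$$\mathcal C_\delta=\{z\in\mathbb R^4:\ z_1\le\delta,\ z_3\le\delta,\ z_1+z_2+z_3\le\delta\}.$$

**Lemma 10.** *If $\Gamma$ has four independent $N(1,1)$ coordinates, then $e^4\,\mathbb P(\Gamma\in\mathcal C_0)<0.974$.*

*Proof.* Let $\varphi,\Phi$ be the standard normal density and distribution function. Since $\varphi(x+1)=\varphi(x)e^{-x-1/2}$,
$$\mathbb P(\Gamma\in\mathcal C_0)=e^{-2}\iint_{x,y\ge0}\varphi(x)\varphi(y)\,e^{-(x+y-1)}\Phi(x+y-1)\,dx\,dy\le\frac{e^{-2}}4\max_u e^{-u}\Phi(u).$$
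The function $e^{-u}\Phi(u)$ is log-concave, and its maximizer $u_*$ satisfies $\Phi(u_*)=\varphi(u_*)$. As $\Phi(-1/3)<0.370<\varphi(1/3)$, we have $u_*>-1/3$. Since $e^{-u}\varphi(u)$ decreases for $u>-1$, the maximum is at most $e^{1/3}\varphi(1/3)<0.527$. Finally, $0.527e^2/4<0.974$. ∎

*Proof of Lemma 9.* By (C1) we may take $\rho=r_-$. Put $\mu=\rho\sqrt n$ and $\kappa=n/\log^2n$. By (1), $e^{-\mu^2/8}\sim\sqrt{e/n}$.

By Lemma 10, we can choose absolute constants $\delta,\eta\in(0,1)$ such that $F=\eta+(1-\eta)\mathbf 1_{\mathcal C_\delta}$ satisfies $e^4\mathbb EF(\Gamma)\le0.98$. Choose $\epsilon\in(0,1)$ with $\eta^{-\epsilon}\le e^{0.001}$, and set $c_0=\delta/4$. Steps 1–3 treat $m\le j\le\kappa$, and Step 4 treats larger $j$.

**Step 1: cutting cycles into blocks.** Fix $\tau$ with support $U$ of size $j$. For distinct $u,v\in U$, define the rows $x_u=(\bar A_{uw})_{w\notin U}$ and $y_u=(\bar B_{uw})_{w\notin U}$, and put
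$$a_u=\frac\mu2-\frac{\langle x_u,y_u\rangle}{\sqrt n},\qquad d_{uv}=\frac{\langle x_u,y_v\rangle}{\sqrt n}-\frac\mu2.$$
Then
$$\Delta_\tau=\sqrt n\sum_{u\in U}(a_u+d_{u,\tau u})+\Delta'_\tau,$$
where $\Delta'_\tau$ involves only pairs inside $U$ and is independent of the rows.

List each nontrivial cycle $(u_1,\dots,u_l)$ of $\tau$ starting from its smallest vertex. Its *steps* are $a_{u_1},d_{u_1u_2},a_{u_2},\dots,a_{u_l},d_{u_lu_1}$. Group the initial steps into $\lfloor(l-1)/2\rfloor$ consecutive *blocks* of four. Let $\mathcal F_j$ be the event that every $\tau$ with $s(\tau)=j$ has at most $\epsilon j$ blocks outside $\mathcal C_\delta$.

**Step 2: $\mathbb P_\rho(\mathcal F_j^c)\le e^{-cj}$.** If $\mathcal F_j$ fails, some $U$ of size $j$ contains $q=\lceil\epsilon j/2\rceil$ vertex-disjoint witnesses, all of one of two types:

- vertices $u$ with $a_u>\delta$;
- ordered pairs $(u,v)$ with $a_u+d_{uv}+a_v>\delta$.

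Fix $U$ and a candidate family of witnesses, with vertex set $W$. Let $\Sigma_U$ be the sum of the $q$ corresponding expressions. Let $\Sigma_W$ be the same sum with the rows indexed by $w\notin W$. If the candidates are witnesses, then $\Sigma_U-\Sigma_W>\delta q/2$ or $\Sigma_W>\delta q/2$.

The variable $\sqrt n(\Sigma_U-\Sigma_W)$ is a sum of at most $qj$ independent bounded terms, with total mean $O(qj\rho)=o(q\sqrt n)$. By (2), the first alternative has probability at most $e^{-cn}$. There are only $e^{O(j\log n)}=e^{o(n)}$ choices of $U$ and the family.

The second alternative does not involve $U$, and the $q$ summands of $\Sigma_W$ are independent. By (3), a summand of the first type has exponential moment $e^{-\mu^2/8+o(1)}\le Cn^{-1/2}$ at parameter $\mu/2$.

For the second type, each coordinate $w$ contributes $n^{-1/2}$ times a variable of mean $-2\rho$ and variance $3+O(\rho)$. The corresponding moment is
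$$\exp\big(\mu^2/4-\mu^2+3\mu^2/8+o(1)\big)\le Cn^{-3/2}.$$
There are at most $n^q/q!$ families of the first type and $n^{2q}/q!$ of the second. By Markov's inequality, the second alternative occurs for some family with probability at most
$$2\big(C\sqrt n\,e^{-\delta\mu/4}/q\big)^q\le e^{-q}.$$
Here we used $q\ge\epsilon m/2$ and $\delta\mu/4\sim2c_0\sqrt{\log n}$.

**Step 3: a truncated first moment.** Let $\mathcal R$ be the event that, for all $u\ne v$, the sums $\sum_w\bar A_{uw}^2$ and $\sum_w\bar B_{uw}^2$ are within $\kappa$ of $n$, and $|\sum_w\bar B_{uw}\bar B_{vw}|\le\kappa$. By (2), $\mathbb P_\rho(\mathcal R^c)\le e^{-cn/\log^4n}$. On $\mathcal R$, the rows $x_u,y_u$ satisfy the same bounds with $C\kappa$ in place of $\kappa$. Call rows satisfying these weaker bounds *regular*.

Reveal the rows of a cycle in the order $y_{u_1},x_{u_1},y_{u_2},\dots,y_{u_l},x_{u_l}$. Each row other than the first and last determines one new step $z$. Given the past, if the preceding row is regular, then $z$ has mean $-\mu/2+O(\mu/\log^2n)$ and variance $1+O(1/\log^2n)$. By (3), for each fixed real $\theta$,
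$$\mathbb E\big[e^{(\mu/2+\theta)z}\mid\text{past}\big]=(1+o(1))\sqrt{e/n}\;e^{\theta^2/2}.\tag{8}$$

Consider a block $(z_1,\dots,z_4)$, conditionally on a past ending in a regular row. If an irregular row appears, replace all later steps of the block by independent $N(-\mu/2,1)$ variables, which also satisfy (8). Iterating (8) gives the joint moment generating function of the modified block.

In particular, the law of this block tilted by $e^{(\mu/2+1)\sum z_i}$ has moment generating function converging to that of $\Gamma$. The tilted law therefore converges weakly to the law of $\Gamma$, along any sequence of admissible pasts. Since $F$ is bounded and almost everywhere continuous,
$$\mathbb E\Big[e^{(\mu/2+1)\sum z_i}F(z)\,\mathbf 1\{\text{regular rows}\}\ \Big|\ \text{past}\Big]\le\frac{e^4\,\mathbb EF(\Gamma)+o(1)}{n^2}\le\Big(\frac{0.995}n\Big)^2.$$

The last row determines the final two steps, whose sum is $\langle x_{u_l},y_{u_1}-y_{u_l}\rangle/\sqrt n$. For regular $y_{u_1},y_{u_l}$, this has conditional mean $-\mu+O(\mu/\log^2n)$ and variance $2+O(1/\log^2n)$. Its exponential moment at $\mu/2+1$ is thus at most $C/n$. At most two other steps lie outside the blocks, and (8) applies to them. Altogether, a cycle of length $l$ contributes at most $C(0.995/n)^l$. Different cycles use independent rows.

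Let $\lambda=(\mu/2+1)/\sqrt n$. Since $\mathbb E\Delta'_\tau\le0$, (2) gives $\mathbb Ee^{\lambda\Delta'_\tau}\le e^{C\lambda^2j^2}=e^{o(j)}$. On $\mathcal F_j$, the product of $F$ over the blocks of $\tau$ is at least $\eta^{\epsilon j}$. Also,
$$\sum_{\tau\in\Pi(j)}C^{\#\text{cycles}(\tau)}=C(C+1)\cdots(C+j-1)=j!\,e^{o(j)}.$$
Hence
$$\mathbb E_\rho\Big[\mathbf 1_{\mathcal R\cap\mathcal F_j}\sum_{s(\tau)=j}e^{\lambda\Delta_\tau}\Big]\le\binom nj j!\;\eta^{-\epsilon j}\Big(\frac{0.995}n\Big)^je^{o(j)}\le e^{-0.003j}.$$
On $\mathcal R\cap\mathcal F_j$, the sum is therefore at most $e^{-j/1000}$, except with probability $e^{-0.002j}$. When this bound holds, all the $\Delta_\tau$ involved are negative. It then persists when $\lambda$ is increased to $0.9r$.

**Step 4: $\kappa<j\le2n/3$.** Let $X_\tau[U]$ be the part of $X_\tau$ indexed by pairs meeting $U$. By (2), $X_{\rm id}[U]\ge0.99\rho N_j$ for every $U$ of size $j$, except with probability at most $(e\log^2n)^je^{-cj\log n}\le e^{-j}$.

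Now take $\lambda=0.9r$ and $S(\tau)=U$. By (3),
$$\log\mathbb E\big[e^{\lambda X_\tau[U]}\mid B\big]=\sum_{e\cap U\neq\emptyset}\Big(\lambda\rho\bar B_e\bar B_{\tau e}+\tfrac12\lambda^2\bar B_e^2\Big)+O(r^3N_j).$$
The sum has mean $(0.405+o(1))r^2N_j$ and bounded differences $O(r^2)$. So (2) gives $\mathbb Ee^{\lambda X_\tau[U]}\le e^{(0.405+o(1))r^2N_j}$.

We have $r^2N_j\ge(8/3-o(1))j\log n$. Restricted to the event of the first paragraph, the expectation of $\sum_{s(\tau)=j}e^{\lambda\Delta_\tau}$ is thus at most
$$n^je^{(0.405-0.891+o(1))r^2N_j}\le n^{-j/4}.$$
Apply Markov's inequality, sum the failure probabilities over $j\ge k$, and add $\mathbb P_\rho(\mathcal R^c)$. ∎

### A.3 Proof of Theorem 7

Put $t=2m\log n$, so that $t=n^{1/2-o(1)}$ and $t=o(\sqrt n)$. Put $\ell_\tau=\log(L_\tau/n!)$. Call $\tau$ *far* if $s(\tau)>2n/3$.

Fix a smooth probability density $\psi$ supported on $[-\frac12,\frac12]$. For $3t\le t'\le\sqrt n\log^2n$, let $g$ be the convolution of $\mathbf 1_{[-t',-3t/2]}$ with $t^{-1}\psi(\cdot/t)$. Then $0\le g\le1$. Moreover, $g=1$ on $[-t'+t/2,-2t]$ and $g=0$ outside $[-t'-t/2,-t]$. Define
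$$Z=\frac1{n!}\sum_\tau L_\tau\,g(\ell_\tau)\,\mathbf 1\{(A,B^\tau)\in\mathcal S_m\}\le\bar L,\qquad\gamma=\mathbb E_\rho\, g(\ell_{\rm id}).$$

**Lemma 11.** *For $\rho\in[r_-,r_+]$,*
$$\gamma-e^{-cm}\le\mathbb E_0Z\le\gamma,\qquad\operatorname{Var}_0Z\le n^{-4/5},\qquad\mathbb E_\rho\sum_{\tau\text{ far}}L_\tau\le2\,n!.$$

*Proof.* The first claim follows from Lemma 9. By symmetry,
$$\mathbb E_0Z^2\le\frac1{n!}\sum_\tau\mathbb E_0\big[L_{\rm id}\,g(\ell_{\rm id})\mathbf 1_{\mathcal S_m}\,L_\tau\, g(\ell_\tau)\big].$$
By (7) and the support of $g$, permutations that are not far contribute at most $(n^m+1)e^{-t}\le2n^{-m}$. For far permutations we drop the indicator.

Let $\zeta=1.1r^2$ and $\Theta_\tau=\prod_O(1+\zeta^{|O|})$, where $O$ runs over the orbits of $\tau$ on pairs. We first show that
$$\frac1{n!}\sum_{\tau\text{ far}}(\Theta_\tau-1)\le\frac{C\log^3n}n.\tag{9}$$
Suppose $\tau$ has $j$ fixed points and $k$ two-cycles. The proportion of such permutations is at most $1/(j!\,k!)$. Such a $\tau$ fixes $\binom j2+k$ pairs, and $\tau^2$ fixes at most $n(1+j+2k)$ pairs. Orbits of length at least three contribute at most $N\zeta^3$ to $\log\Theta_\tau$. Thus
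$$\log\Theta_\tau\le\zeta j^2/2+C(1+j+k)\log^3n/n.$$
For $3\le j\le n/3$ we have $\zeta j/2\le\frac34\log j$, because $(\log j)/j$ is decreasing. Now (9) follows from $\Theta_\tau-1\le\Theta_\tau\log\Theta_\tau$ and the superexponential decay of $j^{3j/4}/j!$.

Next, for real $\xi,\xi'$, let $\Psi_\tau(\xi,\xi')=\mathbb E_0[L_{\rm id}^{1+i\xi}L_\tau^{1+i\xi'}]$. Let $K_\xi$ be the $2\times2$ matrix with entries
$$(K_\xi)_{jk}=\mathbb E_0\big[(1+\rho\bar A_e\bar B_e)^{1+i\xi}\bar A_e^{\,j}\bar B_e^{\,k}\big],\qquad j,k\in\{0,1\}.$$
Put $\chi(\xi)=(K_\xi)_{00}$, so that $\chi(\xi)^N=\mathbb E_\rho L_{\rm id}^{i\xi}$. Integrating around each orbit gives
$$\Psi_\tau(\xi,\xi')=\prod_O\operatorname{tr}\big((K_\xi K_{\xi'})^{|O|}\big).$$
In particular, $|\Psi_\tau|\le\Psi_\tau(0,0)=\prod_O(1+\rho^{2|O|})\le\Theta_\tau$. Since $\Psi_\tau(0,0)=\mathbb E_\rho L_\tau$, (9) gives the third claim.

Let $|\xi|,|\xi'|\le\xi_0:=n^{-0.45}$. The expansion $(1+x)^{1+i\xi}=1+(1+i\xi)x+O(|\xi|x^2)$ gives
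$$K_\xi=\operatorname{diag}\big(1,(1+i\xi)\rho\big)+O(\xi_0\rho^2).$$
The off-diagonal entries of $K_\xi K_{\xi'}$ are therefore $O(\xi_0\rho^2)$, and its eigenvalues are
$$\lambda_1=\chi(\xi)\chi(\xi')\big(1+O(\xi_0^2\rho^4)\big),\qquad\lambda_2=(1+o(1))\rho^2.$$
We have $\Psi_\tau=\lambda_1^N\prod_O\big(1+(\lambda_2/\lambda_1)^{|O|}\big)$, with $|\lambda_2/\lambda_1|\le\zeta$ and $|\chi|\le1$. Hence
$$\big|\Psi_\tau(\xi,\xi')-\chi(\xi)^N\chi(\xi')^N\big|\le\Theta_\tau-1+C\,\Theta_\tau\, n^{-0.9}\log^2n.$$
For all other $\xi,\xi'$, the left side is at most $2\Theta_\tau$.

The Fourier transform of $g$ satisfies $|\hat g(\xi)|\le C_kt'(1+t|\xi|)^{-k}$ for every $k$. So $\int|\hat g|\le n^{o(1)}$ and $\int_{|\xi|>\xi_0}|\hat g|\le n^{-2}$. Fourier inversion in both variables yields
$$\mathbb E_0\big[L_{\rm id}\,g(\ell_{\rm id})L_\tau\, g(\ell_\tau)\big]\le\gamma^2+n^{o(1)}\big(\Theta_\tau-1+n^{-0.9}\Theta_\tau\big).$$
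By (9), $\mathbb E_0Z^2\le\gamma^2+n^{-0.9+o(1)}$, which gives the variance bound. ∎

**Lemma 12.**

*i. Let $\rho\le r_-$. Then $I(G_1;\boldsymbol\sigma(G_2))=O(n^{-4/5})$. Moreover, every function $f(A,B)\in[0,1]$ satisfies*
$$\bar{\mathbb E}_\rho f\le2\,\mathbb E_0f+Cn^{-4/5},\qquad\mathbb E_0f\le2\,\bar{\mathbb E}_{r_-}f+Cn^{-4/5}.$$

*ii. With $\mathbb P_0$-probability $1-O(n^{-3/4})$, we have $|\max_\tau X_\tau-Nr|\le5t/r$.*

*iii. Let $r_-\le\rho<1$. With $\mathbb P_\rho$-probability $1-O(n^{-3/4})$, we have $\sum_\tau L_\tau\le e^{7t}\max_\tau L_\tau$.*

*Proof.* For $\rho\in[r_-,r_+]$, the mean of $\ell_{\rm id}$ under $\mathbb P_\rho$ is $NJ(\rho)-\log n!$. By (2),
$$\mathbb P_\rho\Big(|\ell_{\rm id}-\mathbb E_\rho\ell_{\rm id}|>\tfrac12\sqrt n\log^{3/2}n\Big)\le e^{-c\log^2n}.\tag{10}$$
Also $Z\le2+(Z-\mathbb E_0Z)^2$, because $\mathbb E_0Z\le1$. So for $0\le f\le1$,
$$\mathbb E_0[Zf]\le2\,\mathbb E_0f+n^{-4/5}.\tag{11}$$

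*Part i.* By (C2) and data processing, it suffices to take $\rho=r_-$. Choose $t'=\sqrt n\log^2n$. By (1), (10) and Lemma 11, $\varepsilon:=\mathbb E_0(\bar L-Z)\le e^{-c\log^2n}$. The first inequality follows from (11). The second follows from $f\le2Zf+\mathbf 1\{Z<1/2\}$ and Chebyshev's inequality.

For the information, apply the log-sum inequality to $\bar L=Z+(\bar L-Z)$ and use $\bar L\le e^{n^2}$:
$$\mathbb E_0\bar L\log\bar L\le\frac{\operatorname{Var}_0Z}{\mathbb E_0Z}+\varepsilon\Big(n^2+\log\frac1\varepsilon\Big)=O(n^{-4/5}).$$

*Part ii.* Take $\rho=r$ and $t'=7t/2$. Under $\mathbb P_r$, the variable $\ell_{\rm id}$ is a centered sum of $N$ i.i.d. terms of size $O(r)$, with total variance $(2+o(1))n\log n$. The Berry–Esseen theorem gives
$$\gamma\ge ct/\sqrt{n\log n}-C/n=n^{-o(1)}.$$
Thus $\mathbb P_0(Z=0)\le n^{-4/5+o(1)}$, and $Z>0$ implies $\max_\tau\ell_\tau\ge-4t$. Markov's inequality gives $\mathbb P_0(\max_\tau\ell_\tau>t)\le e^{-t}$.

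Except with probability $e^{-c\log^2n}$, both $|\sum_e\bar A_e|$ and $|\sum_e\bar B_e|$ are at most $n\log n$. For $\rho\in[r_-,r_+]$,
$$N(\alpha_\rho+b_\rho r)=NJ(r)-\mathrm{KL}(\mathbb P_r\|\mathbb P_\rho)=\log n!-O(N(\rho-r)^2).$$
On this event, (4) therefore gives
$$\ell_\tau=b_\rho(X_\tau-Nr)+O(\log^2n)\qquad\text{for all }\tau\text{ and all }\rho\in[r_-,r_+].\tag{12}$$
Taking $\rho=r$ proves part ii.

*Part iii.* On $\mathcal S_m$, permutations that are not far contribute at most $(n^m+1)\max_\tau L_\tau$, by (7). It remains to bound the far ones.

Suppose first that $\rho\le r_+$, and let $E=\{\max_\tau\ell_\tau<-6t\}$. By part ii and (12), $\mathbb P_0(E)=O(n^{-3/4})$. Choose $t'=\sqrt n\log^2n$. On $E$ no $\ell_\tau$ exceeds $-2t$, so
$$\mathbb E_0[(\bar L-Z)\mathbf 1_E]\le\mathbb P_\rho(\mathcal S_m^c)+\mathbb P_\rho(\ell_{\rm id}<-t'+t/2)\le e^{-c\log^2n}.$$
The event $E$ is invariant under relabeling $B$, so (11) gives $\mathbb P_\rho(E)=\mathbb E_0[\bar L\mathbf 1_E]=O(n^{-3/4})$. By Lemma 11, $\sum_{\rm far}L_\tau\le n\cdot n!$ with probability at least $1-2/n$. Outside $E$, this bound is at most $ne^{6t}\max_\tau L_\tau$, as required.

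At $\rho=r_+$, (1) and (10) also give $L_{\rm id}\ge n\cdot n!$, except with probability $e^{-c\log^2n}$. Hence $\sum_{\rm far}e^{b_\rho\Delta_\tau}\le1$ with probability $1-O(1/n)$. This statement extends to $\rho>r_+$ by (C1) and the monotonicity of $b_\rho$. ∎

Theorem 7 follows from parts i and ii, because $\max_\tau X_\tau$ is invariant under shuffling and $5t/r\le ne^{-c_*\sqrt{\log n}}$. ∎

### A.4 Proof of Theorem 4

Set
$$\beta=\frac{\log^2n}{\sqrt n},\qquad M=\lceil m\log^2n\rceil,\qquad\text{so that}\quad\beta M=e^{-(c_0-o(1))\sqrt{\log n}}.$$
If $\rho>\beta/2$ and $s(\tau)=j\ge2$, then $\mathbb E_\rho\Delta_\tau\le-\rho(N_j-j/2)$, and (2) gives $\mathbb P_\rho(\Delta_\tau\ge0)\le e^{-cj\log^4n}$. A union bound gives $\mathbb P_\rho(R>1)\le n^{-3}$, which suffices since $R\le n!$.

From now on, assume $\rho\le\beta/2$ and write $\nu=\nu_\rho$. The law of $R$ is the same under $\nu$ and $\mathbb P_\rho$. Under $\nu$ the identity is optimal, and the optimal permutations are those with $\Delta_\tau=0$.

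#### A.4.1 Typical properties of the matched pair

Let $Y_v=\sum_{w\ne v}\bar A_{vw}\bar B_{vw}$. For $i=1,2$, let $\mathcal H_i$ be the event that all of the following hold.

- **(H1)** $\Delta_\tau\le-s(\tau)/(1000\,i\,r)$ whenever $M\le s(\tau)\le2n/3$.
- **(H2)** $\sum_\tau e^{\beta\Delta_\tau}\le\exp(i\cdot M)$.
- **(H3)** For all $u\ne v$, at least $p^2(1-p)n/(2i)$ vertices $w$ satisfy $A_{vw}=B_{vw}=1$ and $A_{uw}=0$.
- **(H4)** $\sum_{v\in U}Y_v\le2i\beta Mn$ whenever $|U|\le2M$.

Flipping at most $\sqrt n$ entries of $B$ changes each $\Delta_\tau$, each count in (H3) and each sum in (H4) by $O(\sqrt n)$. Such a change therefore takes $\mathcal H_1$ into $\mathcal H_2$.

Let $\mathcal D$ be the event that $X_{\rm id}\le\beta N$ and that, for every $\tau$, the arrays $A$ and $A^\tau$ differ in at least $p(1-p)n\,s(\tau)/2$ pairs. The second property is the robust asymmetry of random graphs, as in [13].

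**Lemma 13.** *We have $\nu(\mathcal H_1^c)=O(n^{-3/4})$ and $\nu(\mathcal D^c)\le e^{-cn}$.*

*Proof.* Suppose $\rho\ge r_-$. Under $\nu$,
$$\sum_\tau e^{b_\rho\Delta_\tau}=\sum_\tau L_\tau\Big/\max_\tau L_\tau,$$
and the right side is invariant under relabeling $B$. By Lemma 12.iii, it is at most $e^{7t}$ outside an event of $\nu$-probability $O(n^{-3/4})$. Where this bound holds, so does (H2), because $b_\rho\le\beta$, $\Delta_\tau\le0$ and $t=o(M)$. By (5), we also have $d\nu/d\mathbb P_\rho\le e^{7t}$ there.

Under $\mathbb P_\rho$, (H1) fails with probability at most $e^{-cM}$, by Lemma 9. By (2) and union bounds, (H3) fails with probability at most $e^{-cn}$, and (H4) with probability at most $n^{2M+1}e^{-cM\log^4n}$. After multiplication by $e^{7t}$, these are all still at most $e^{-cM}$. This proves the first claim for $\rho\ge r_-$.

For $\rho<r_-$, let $f(A,B)$ be the fraction of optimal $\phi$ with $(A,B^\phi)\notin\mathcal H_1$. Then $\nu_\rho(\mathcal H_1^c)=\bar{\mathbb E}_\rho f$, and Lemma 12.i reduces the claim to the case $\rho=r_-$.

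For $\mathcal D$, note that $\mathbb E_\rho X_\tau\le\beta N/2$ for all $\tau$. By (2), $\mathbb P_\rho(\max_\tau X_\tau>\beta N)\le n!\,e^{-cn\log^4n}$. If $s(\tau)=j$, the number of pairs where $A$ and $A^\tau$ differ has mean at least $p(1-p)j(n-2)$ and depends on $N_j$ entries. By (2), it is too small with probability at most $e^{-cjn}$. A union bound finishes the proof. ∎

#### A.4.2 An isolation inequality

Call a pair $e$ *pivotal* if the identity is optimal, $A_e=B_e$, and flipping $B_e$ makes the identity non-optimal. Call a function $h(A,B)\ge0$ *stable* if flipping one entry of $B$ changes it by a factor of at most $e^{C\beta}$.

**Lemma 14.** *For every stable $h$ and every pair $e$,*
$$c\,\mathbb E_\nu\big[h\,\mathbf 1\{e\text{ is pivotal}\}\big]\le\mathbb E_\nu\big[h\bar A_e\bar B_e\big]+C\beta\,\mathbb E_\nu h.$$

*Proof.* Suppose the identity is optimal for $(A,B)$ and $A_e\ne B_e$. Let $B'$ be $B$ with $B_e$ flipped. The flip lowers $D_{\rm id}$ by one and any $D_\tau$ by at most one. So the identity remains optimal and $R$ does not increase. Each $L_\tau$ changes by a factor $1+O(\beta)$. Hence the product of $h$ and the density (5) is multiplied by at least $1-C\beta$.

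The map $B\mapsto B'$ is injective, and $e$ is not pivotal for $(A,B')$. The map also preserves $\mathbb P_0(A,B)\,|\bar A_e\bar B_e|$, because each value of $B_e$ has probability $\sqrt{p(1-p)}/|\bar B_e|$. Summing gives
$$\mathbb E_\nu\big[h|\bar A_e\bar B_e|;\ A_e=B_e,\ e\text{ not pivotal}\big]\ge(1-C\beta)\,\mathbb E_\nu\big[h|\bar A_e\bar B_e|;\ A_e\ne B_e\big].$$
The product $\bar A_e\bar B_e$ is positive exactly when $A_e=B_e$, and its absolute value lies in $[c,C]$. Rearranging proves the lemma. ∎

Ties produce pivotal pairs. If both the identity and $\tau$ are optimal, then
$$B_e=A_e\ne A_{\tau^{-1}e}\quad\Longrightarrow\quad e\text{ is pivotal},\tag{13}$$
because flipping $B_e$ raises $D_{\rm id}$ and lowers $D_\tau$.

#### A.4.3 Distant ties and atypical pairs

Let $s^*$ be the largest value of $s(\tau)$ over optimal $\tau$. Then $\log R\le s^*\log n$. For optimal $\tau$ we have $D_\tau=D_{\rm id}$, so exactly half of the pairs with $A_e\ne A_{\tau^{-1}e}$ satisfy $B_e=A_e$. On $\mathcal D$ there are thus at least $cns^*$ pivotal pairs. Summing Lemma 14 over $e$ gives, for stable $h\le1$,
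$$\mathbb E_\nu[hs^*]\le C\beta n\,\mathbb E_\nu h+e^{-cn}.\tag{14}$$

With $h=1$, this yields $\nu(s^*>2n/3)\le C\beta$. On $\mathcal H_2$, (H2) gives $\log R\le2M$. Therefore
$$\mathbb E_\nu[\log R;\ \mathcal H_2,\ s^*>2n/3]\le C\beta M.\tag{15}$$

Next take $h=e^{-\beta d}$, where $d\in[0,\infty]$ is the least number of flips of $B$ needed to reach $\mathcal H_2^c$. This function is stable, equals $1$ on $\mathcal H_2^c$, and is at most $e^{-\log^2n}$ on $\mathcal H_1$. By Lemma 13, $\mathbb E_\nu h=O(n^{-3/4})$. So (14) gives
$$\mathbb E_\nu[\log R;\ \mathcal H_2^c]\le Cn^{-1/4}\log^3n.\tag{16}$$

#### A.4.4 Nearby ties

It remains to treat $\mathcal E=\mathcal H_2\cap\{s^*\le2n/3\}$. On this event, (H1) forces $s^*<M$. Let $T$ be the set of vertices moved by at least one optimal permutation. We construct stable vertex weights that have small total mass but must charge $T$.

For any $(A,B)$, define a probability measure on $\{\tau:s(\tau)\le2M\}$, and weights $h_v$, by
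$$\pi(\tau)\propto\exp\big(\beta\Delta_\tau+s(\tau)\big),\qquad h_v=\pi\{\tau:\tau(v)\ne v\}.$$
One flip changes every $\Delta_\tau$ by $O(1)$, so each $h_v$ is stable. Also $0\le h_v\le1$ and $\sum_vh_v\le2M$.

*Upper bound on the weight of $T$.* Work on $\mathcal E$, and let $v\in T$. Choose an optimal $\tau$ with $u=\tau^{-1}v\ne v$. By (13), every $w\notin S(\tau)$ counted in (H3) makes $\{v,w\}$ pivotal. So $v$ lies in at least $cn$ pivotal pairs.

Apply Lemma 14 to $h_v$ and $e=\{v,w\}$, and sum over $v$ and $w$:
$$cn\,\mathbb E_\nu\Big[\mathbf 1_{\mathcal E}\sum_{v\in T}h_v\Big]\le\mathbb E_\nu\sum_vh_vY_v+C\beta Mn.$$
We have $\sum_vh_vY_v\le\max_{|U|\le2M}\sum_{v\in U}Y_v$. This is at most $4\beta Mn$ on $\mathcal H_2$, and at most $CMn$ always. Since $\nu(\mathcal H_2^c)\le\beta$,
$$\mathbb E_\nu\Big[\mathbf 1_{\mathcal E}\sum_{v\in T}h_v\Big]\le C\beta M.\tag{17}$$

*Lower bound on the weight of $T$.* Let $R(U)$ be the number of optimal permutations fixing $U$ pointwise. Let $\mathcal U$ be the event that $R(U)\ge Rn^{-4|U|}$ for every $U\subseteq[n]$.

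Given $(G_1,G_2)$, partition its optimal permutations into at most $n^{|U|}$ classes according to their restrictions to $U$. In the matched pair, $R(U)$ is the size of the class containing the uniformly chosen $\phi$. So the required inequality fails for a given nonempty $U$ with probability at most $n^{-3|U|}$. Hence $\nu(\mathcal U^c)\le2n^{-2}$.

We claim that
$$\sum_{v\in T}h_v\ge\frac{\log R}{25\log n}\qquad\text{on }\mathcal E\cap\mathcal U.\tag{18}$$
We may assume $R\ge2$. The normalizing constant of $\pi$ is at least $1$, and $\beta/r\gg\log n$. So (H1) gives
$$\pi\{s(\tau)\ge M\}\le\sum_{j\ge M}(en)^je^{-\beta j/(2000r)}\le0.1.$$

Let $s(\tau)<M$, and let $\tau_0$ be optimal with support disjoint from $S(\tau)$. Only pairs meeting both supports contribute to $\Delta_{\tau\tau_0}-\Delta_\tau-\Delta_{\tau_0}$. Since $\Delta_{\tau_0}=0$,
$$\beta\Delta_{\tau\tau_0}+s(\tau\tau_0)\ge\beta\Delta_\tau+s(\tau)+(1-C\beta M)\,s(\tau_0).$$
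As $\beta M\to0$ and $s(\tau\tau_0)\le2M$, it follows that $\pi(\tau\tau_0)\ge\pi(\tau)$.

For $U\subseteq T$, let $\mathcal A_U=\{\tau:s(\tau)<M,\ S(\tau)\cap T=U\}$. An optimal $\tau_0$ fixing $U$ pointwise has support in $T\setminus U$, which is disjoint from the support of every $\tau\in\mathcal A_U$. On such pairs the map $(\tau,\tau_0)\mapsto\tau\tau_0$ is injective, because $\tau_0$ can be read from the restriction of the product to $T\setminus U$. Therefore
$$\pi(\mathcal A_U)\le\frac1{R(U)}\le\frac{n^{4|U|}}R.$$

Take $j=\lfloor\log R/(10\log n)\rfloor$. Then
$$\sum_{|U|\le j}\pi(\mathcal A_U)\le\frac1R\sum_{k=0}^jn^{5k}\le\frac12.$$
Indeed, the middle expression is $1/R$ if $j=0$. Otherwise it is at most $2R^{-1/2}$, and $R\ge n^{10}$. Thus $|S(\tau)\cap T|\ge j+1$ with $\pi$-probability at least $0.4$. Since $\sum_{v\in T}h_v=\mathbb E_\pi|S(\tau)\cap T|$, this proves (18).

Combining (15)–(18), and using $\log R\le n\log n$ on $\mathcal U^c$, we obtain
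$$\mathbb E\log R\le C\beta M\log n+Cn^{-1/4}\log^3n\le e^{-c_*\sqrt{\log n}}.$$
The probability bound follows from $\mathbb P(R>1)\le\mathbb E\log R/\log2$. ∎

### A.5 Proof of Theorem 6

Part i follows from Proposition 3 and Theorem 4. Part ii follows from part i and Lemma 12.i, and it implies part iii for $\rho\le r_-$.

Now let $\rho\ge r_-$. By (C2) and data processing, $H(\rho)$ is nonincreasing. By Section A.1, (1), (6) and Lemma 12.i,
$$0\le I(G_1;\widehat G_2)-I(G_1;G_2)\le H(\rho)\le H(r_-)=O(\sqrt n\log^{3/2}n).$$
In this range, (1) also gives $I(G_1;G_2)\ge\log n!-O(\sqrt n\log^{3/2}n)$. Part iii follows. ∎
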